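# Sparsified Matrix Mechanisms without Restarts: $L_2$ Mean Estimation under Multi-Participation Streaming Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Isik, Kairouz, No, Oh and Xu (2024) proved that coordinate-wise sparsification amplifies the privacy of the Gaussian matrix mechanism, provided that each client participates once. We remove this restriction for every factorization and every participation schema, with adaptive inputs. First, for scheduled participation, their Rényi bound remains true when the column norm is replaced by the multi-participation sensitivity. We prove a stronger form, which is exact when a client's columns are orthogonal. Second, even when participation times are chosen adaptively, the mechanism has the $(\varepsilon,\delta)$ guarantee given by Rényi accounting for the *uncompressed* mechanism, up to a small additive $\delta$ and a factor $e^\theta+o(1)$ in the noise variance. Here $\theta$ is the squared signal-to-noise ratio of one coordinate in one participation, so the overhead does not accumulate over participations. We also determine, up to a constant factor in the worst case, the Rényi order at which amplification breaks down. Finally, we show that the reduction to non-adaptive inputs, on which the earlier analysis rests, fails with two participations.

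## 1 Introduction

A federated learning (FL) server repeatedly averages model updates from its clients. The updates are expensive to transmit and may reveal personal data, so they should be compressed and their averages released with differential privacy (DP). Random sparsification serves both purposes, because a hidden mask shortens the message and also amplifies privacy (Chen et al., 2023).

Chen et al. (2024) analyzed this effect under joint $L_2$ and $L_\infty$ bounds. Their Theorem 5.1 extends the analysis to the correlated noise of DP-FTRL (Kairouz et al., 2021; Denisov et al., 2022). It allows one participation per client, and they restart the mechanism after each epoch. This excludes the multi-epoch factorizations of Choquette-Choo et al. (2023a), which gain accuracy by correlating noise across epochs.

Two obstacles arise with repeated participation. A client's contributions overlap in the encoded stream, so composition does not apply directly. Moreover, early outputs reveal something about the client's early masks, and later inputs can move their $L_2$ budget to the coordinates that were probably sampled.

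**Our contribution.** We analyze the same mechanism without the single-participation assumption. The factorization need not be banded or nonnegative.

Firstly, we show that the correlated noise contains an independent component for each participation (Theorem 4.1). This gives a closed-form Rényi accountant whose single-participation case is the theorem of Chen et al. (2024).

Secondly, we control the privacy loss through the posterior mean of the masks. This gives our main result, Theorem 5.1, in which the overhead relative to the uncompressed mechanism depends on the factorization only through its largest column norm. Theorem 5.2 is a Rényi version for all real orders.

Finally, we prove lower bounds (Proposition 5.3) and show that adaptive inputs can leak strictly more than every fixed input (Proposition 4.2).

## 2 Related Work

**Compression and private mean estimation.** Chen et al. (2023) obtained order-optimal trade-offs by coordinate subsampling. Xiao et al. (2023, Section 5) and Chen et al. (2024) gave Rényi analyses under joint $L_2$ and $L_\infty$ clipping. Liu et al. (2024) compress a Gaussian mechanism by simulating it, which requires a different encoder.

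**Streaming DP and amplification.** Choquette-Choo et al. (2023a,b) developed uncompressed matrix mechanisms with multiple participations. Amplification by sampling whole records has been analyzed through conditional composition (Choquette-Choo et al., 2024) and Monte Carlo accounting (Choquette-Choo et al., 2025); see also Schuchardt and Kalinin (2026) and Dong and Ganesh (2026). The first two analyses use a nonnegative encoder or its entrywise absolute value. The first also controls posterior sampling probabilities outside a bad event, an idea we share. These works do not treat coordinate-wise masks with a shared $L_2$ budget. For that setting, the closest result we know remains Theorem 5.1 of Chen et al. (2024).

**Tools.** Splitting a Gaussian vector according to an inequality between covariances is classical. Section 5 uses Föllmer's drift as presented by Lehec (2013), and Appendix A.2 adapts the contraction step in his proof of the Brascamp–Lieb inequality. For fixed inputs and without truncation, inequality (12) below is the Rényi form of the Gaussian log-Sobolev inequality (Vempala and Wibisono, 2019). We need a version for inputs that are arbitrary measurable functions of past outputs.

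## 3 Preliminaries and Setups

Every local vector $g\in\mathbb R^d$ satisfies $\|g\|_2\le\Delta_2$ and $\|g\|_\infty\le\Delta_\infty$. We write $m=\Delta_2^2/\Delta_\infty^2\ge1$ and fix a sampling rate $\gamma\in(0,1)$.

### 3.1 One Round

For an integer $\alpha\ge2$, define

$$
\phi_\alpha(x)=\frac1{\alpha-1}\log\sum_{i=0}^{\alpha}\binom{\alpha}{i}(1-\gamma)^{\alpha-i}\gamma^i e^{i(i-1)x/2}.
$$

This is the Rényi divergence $D_\alpha$ of $(1-\gamma)\mathcal N(0,1)+\gamma\mathcal N(\sqrt x,1)$ from $\mathcal N(0,1)$. It is increasing and convex, and $\phi_\alpha(0)=0$.

**Lemma 3.1** (Chen et al., 2024, Theorem 4.1). *Let $s\sim\mathsf{Bern}(\gamma)^{\otimes d}$ and $z\sim\mathcal N(0,\sigma^2I_d)$ be independent. Both Rényi divergences of order $\alpha$ between $g\odot s+z$ and $z$ are at most $m\,\phi_\alpha(\Delta_\infty^2/\sigma^2)$.*

This is the expression derived in their proof. Their displayed statement counts the term $i=1$ twice.

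### 3.2 Streaming DP with Multiple Participations

Let $A=BC$, where all three matrices are $T\times T$ and $A$ is lower triangular and invertible.

> **Algorithm 1: Sparsified Gaussian matrix factorization (SGMF; Chen et al., 2024).**
> The server draws $Z\in\mathbb R^{T\times d}$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries. In round $t$:
> 1. Each participating client sends $g\odot s$, with a fresh mask $s\sim\mathsf{Bern}(\gamma)^{\otimes d}$.
> 2. The server stores the sum of these messages as row $t$ of $\widetilde G$.
> 3. The server releases row $t$ of $A\widetilde G+BZ$.

A *participation schema* $\Pi$ is a family of nonempty subsets of $[T]$, and $k=\max_{\pi\in\Pi}|\pi|$. An adversary chooses all inputs as functions of earlier outputs, without seeing the masks. Let $g^{(t)}$ be the input of one target client. On every transcript, the set $\{t:g^{(t)}\ne0\}$ must lie in some $\pi\in\Pi$. This $\pi$ may depend on the transcript.

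Let $P$ be the law of the transcript, and $Q$ its law when the target's messages are replaced by zero. This zero-out comparison is also the one made in the proofs of Chen et al. (2024). The mechanism is $(\varepsilon,\delta)$-DP if, for every adversary and every event, $P\le e^\varepsilon Q+\delta$ and $Q\le e^\varepsilon P+\delta$.

An adversary is *scheduled* if it announces $\pi$ no later than it submits the first nonzero $g^{(t)}$. This is no restriction for single participation or for a fixed epoch order, where the first participation determines the others. We define

$$
\varepsilon(\alpha)=\sup_{\text{scheduled adversaries}}\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}.
$$

### 3.3 Sensitivity

Let $X=C^\top C$, with principal submatrices $X_\pi$, and let $\Delta(C)^2=\max_tX_{tt}$. For each $\pi$, choose $v^\pi\in\mathbb R^\pi$ of minimum sum subject to

$$
X_\pi\preceq\operatorname{diag}(v^\pi), \tag{1}
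$$

and put $\Delta_\Pi(C)^2=\max_\pi\sum_{t\in\pi}v_t^\pi$. Note that $v_t^\pi\ge X_{tt}>0$. Semidefinite duality gives

$$
\sum_{t\in\pi}v^\pi_t=\max\{\langle X_\pi,\Gamma\rangle:\Gamma\succeq0,\ \Gamma_{tt}=1\}. \tag{2}
$$

For $d\ge k$, writing $\Gamma=GG^\top$ shows that $\Delta_\Pi(C)$ is exactly the multi-participation sensitivity of Choquette-Choo et al. (2023a). If $X_\pi$ is entrywise nonnegative, $v^\pi$ is its vector of row sums. Our upper bounds remain valid for any vectors satisfying (1).

We use three parameters:

$$
\rho=\frac{\gamma^2\Delta_\Pi(C)^2\Delta_2^2}{2\sigma^2},\qquad
\theta=\frac{\Delta(C)^2\Delta_\infty^2}{\sigma^2},\qquad
\nu=\max_{\pi\in\Pi,\,t\in\pi}\frac{v_t^\pi\Delta_\infty^2}{\sigma^2}.
$$

Dividing the output by $\gamma$ makes it unbiased and gives noise scale $\sigma/\gamma$. The uncompressed mechanism with that noise scale has Rényi parameter $\alpha\rho$, which is our benchmark.

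### 3.4 A Normal Form

In all proofs we rescale $B$ and $C$ so that $\sigma=1$. We also condition on the adversary's coins and the other clients' masks. By joint convexity, it suffices to prove our bounds under this conditioning.

Multiplying the output by $A^{-1}$ and subtracting the other clients' messages leaves $G\odot S+C^{-1}Z$, where $G$ and $S$ hold the target's inputs and masks. Following Denisov et al. (2022), multiply by a lower triangular $M$ with $M^\top M=X$. These operations are causal and invertible, and $MC^{-1}$ is orthogonal. We may therefore take the transcript to be

$$
Y=\mu+Z\ \text{ under }P,\qquad Y=Z\ \text{ under }Q,\qquad \mu=M(G\odot S),
$$

where row $t$ of $G$ is a function of the earlier rows of $Y$. The likelihood ratio is

$$
L(Y)=\frac{dP}{dQ}(Y)=\mathbb E_S\exp\big(\langle\mu,Y\rangle-\tfrac12\|\mu\|^2\big), \tag{3}
$$

with $Y$, and hence $G$, held fixed in the expectation.

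**Notation.** Matrix norms and inner products are Frobenius. We write $v_t$ for $v_t^\pi$, and $\tau_{tj}=X_{tt}G_{tj}^2\le\theta$.

## 4 Rényi Accounting by Noise Splitting

**Theorem 4.1.** *For every factorization, every schema and every integer $\alpha\ge2$,*

$$
\varepsilon(\alpha)\ \le\ m\max_{\pi\in\Pi}\sum_{t\in\pi}\phi_\alpha\!\left(\frac{v_t^\pi\Delta_\infty^2}{\sigma^2}\right)
\ \le\ m\,\phi_\alpha\!\left(\frac{\Delta_\Pi(C)^2\Delta_\infty^2}{\sigma^2}\right). \tag{4}
$$

*The first inequality is an equality if $m\le d$ is an integer and every $X_\pi$ is diagonal.*

The last expression is the bound of Chen et al. (2024), with $\Delta_\Pi(C)$ in place of $\Delta(C)$. Equality in the first bound requires only orthogonal columns, whose supports may overlap. Choquette-Choo et al. (2023a, Figure 2) observe this orthogonality in their optimized multi-epoch factorization.

### 4.1 Proof of Theorem 4.1

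**Fixing the schedule.** Until $\pi$ is announced, the transcript has the same law under $P$ and $Q$. Condition on that part. The remaining game uses a trailing principal submatrix of $M$. Since $M$ is lower triangular, its Gram matrix is the corresponding submatrix of $X$, and (1) still holds. We may thus assume that $\pi$ is fixed.

**Splitting the noise.** Let $I_\pi$ consist of the columns of the identity indexed by $\pi$, and let $D=\operatorname{diag}(v^\pi)$. By (1), $CI_\pi D^{-1/2}$ has operator norm at most one. So does its transpose, which gives

$$
I_\pi D^{-1}I_\pi^\top\preceq X^{-1}.
$$

The columns of $C^{-1}Z$ have covariance $X^{-1}$. Hence $C^{-1}Z$ has the law of $Z'+Z''$ for independent Gaussian matrices $Z'$ and $Z''$, where $Z'$ vanishes outside $\pi$ and has independent rows $\mathcal N(0,I_d/v_t)$ for $t\in\pi$.

**Composing.** Condition on $Z''$. The transcript $G\odot S+Z'+Z''$ is then determined by the vectors $g^{(t)}\odot s^{(t)}+Z'_t$ for $t\in\pi$, and each $g^{(t)}$ is determined by the earlier ones. Lemma 3.1 and adaptive Rényi composition (Mironov, 2017) give the first inequality. The second holds because $\phi_\alpha$ is increasing and, being convex with $\phi_\alpha(0)=0$, superadditive.

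**Equality.** If $X_\pi$ is diagonal, then $v_t=X_{tt}$. Use the same input in every round of $\pi$, with $m$ coordinates equal to $\Delta_\infty$. The rows of $M^\top Y$ indexed by $\pi$ are independent, with laws $X_{tt}\,g\odot s+\mathcal N(0,X_{tt}I_d)$. Their divergence is $m\sum_{t\in\pi}\phi_\alpha(X_{tt}\Delta_\infty^2)$, and data processing gives the matching lower bound. $\square$

### 4.2 Compared to Single Participation

Chen et al. (2024) prove their theorem by reducing to non-adaptive inputs. No such reduction holds for $k=2$, even with a nonnegative encoder.

**Proposition 4.2.** *Let $T=2$, $\Pi=\{\{1,2\}\}$ and $C=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. For every $\alpha>1$, there are $d,\Delta_2,\Delta_\infty,\sigma,\gamma$ such that $\varepsilon(\alpha)$ strictly exceeds the supremum of both Rényi divergences over non-adaptive inputs.*

The proof is in Appendix A.4.

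## 5 Accounting through the Posterior Mean

Noise splitting has two limitations.

- It requires a schedule. Under minimum-separation participation, return times may depend on the outputs.
- Its accuracy is governed by $\nu$, which can be of order $k\theta$ when a client's columns are correlated.

Our main result removes both. Let

$$
\delta_\rho(\varepsilon)=\inf_{\alpha>1}\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\,e^{(\alpha-1)(\alpha\rho-\varepsilon)}
$$

be the conversion of Canonne et al. (2020) for the Rényi curve $\alpha\mapsto\alpha\rho$.

**Theorem 5.1.** *Let $\delta\in(0,1)$, $\Lambda=\log(2km/\delta)$, $K=\exp(3\theta+\sqrt{8\theta\Lambda})$, and*

$$
\Phi=e^\theta+\sqrt{\frac{2(e^{6\theta}-1)\Lambda}{m}}+\frac{K(\Lambda+1)}{m}.
$$

*For every factorization, every schema and every $\varepsilon\ge0$, SGMF is $\big(\varepsilon,\ \delta+\delta_{\Phi\rho}(\varepsilon)\big)$-DP. This holds against all adversaries, including those that choose participation times adaptively.*

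If $\theta$ is bounded and $\log(k/\delta)=O(\log m)$, then $\Phi=e^\theta+O(\sqrt{\log m/m})$ as $m\to\infty$. For example, $m=25000$, $k=16$, $\theta=0.025$ and $\delta=10^{-6}$ give $\Phi<1.06$, whatever the horizon and the factorization.

For scheduled adversaries, the method also bounds the Rényi divergence itself.

**Theorem 5.2.** *For every factorization, every schema and every real $\alpha>1$,*

$$
\varepsilon(\alpha)\le\alpha\rho\left[e^{3\theta}+\gamma e^{6\theta}\big(e^{6\alpha\nu}-1\big)\right].
$$

*In particular, $\varepsilon(\alpha)\le\alpha\rho\,(e^{3\theta}+\sqrt\gamma\,e^{6\theta})$ whenever $\alpha\nu\le\frac1{12}\log(1/\gamma)$.*

### 5.1 Compared to the Uncompressed Mechanism

**Proposition 5.3.** *Let $m\le d$ be an integer and $\alpha>1$.*

*(a) If $d\ge km$, then $\varepsilon(\alpha)\ge\alpha\rho$ for every factorization and schema.*

*(b) Suppose all columns of $C$ have equal norm and every $X_\pi$ is diagonal. For integer $\alpha$ and fixed $\theta$, the ratio $\varepsilon(\alpha)/(\alpha\rho)$ tends to $(e^\theta-1)/\theta\ge e^{\theta/2}$ as $\gamma\to0$.*

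*(c) Suppose $\Pi=\{\pi\}$ and $X_\pi$ is entrywise nonnegative with equal row sums. If $(\alpha-1)\nu\ge4\log(1/\gamma)$, then $\varepsilon(\alpha)\ge\alpha\rho/(2\gamma^2)$.*

By (a), the leading constant in Theorem 5.2 is optimal for every factorization in high dimension. By (b), exponential dependence on $\theta$ is necessary. By (c), for $\alpha\ge2$ the threshold $\alpha\nu\asymp\log(1/\gamma)$ is optimal up to a constant factor in the worst case.

To interpret these results in terms of compression, note that

$$
\theta=\frac{2\rho}{m\gamma^2}\cdot\frac{\Delta(C)^2}{\Delta_\Pi(C)^2}.
$$

For equal column norms, the last ratio is at most $1/k$. Thus $\gamma\gg\sqrt{\rho/(km)}$ suffices to make $\theta$ small.

Correlated columns allow a smaller rate. Take $\Pi=\{[k]\}$ and $X=(I+\mathbf 1\mathbf 1^\top)/2$. Then $\theta$ is small once $\gamma\gg\sqrt{\rho/m}/k$. Here $\nu=(k+1)\theta/2$, so making the loss in Theorem 4.1 small requires a rate larger by a factor of order $\sqrt k$. By (c), this example also shows that a small $\theta$ alone cannot guarantee $\varepsilon(\alpha)\approx\alpha\rho$.

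These comparisons concern the Gaussian noise. The sampling error of the estimator is the same as in Chen et al. (2024).

### 5.2 Proof of Theorem 5.1

We first bound the posterior mean of $\mu$ by revealing all masks but one. We then show that this posterior mean controls the moments of $L$. The reverse direction is treated separately.

**A scalar experiment.** Let

$$
\psi(z)=\log(1-\gamma+\gamma e^z),\qquad \ell(z)=\psi'(z)=\frac{\gamma e^z}{1-\gamma+\gamma e^z}.
$$

For independent $\zeta\sim\mathcal N(0,1)$ and $s\sim\mathsf{Bern}(\gamma)$, put

$$
q_\tau=\ell\big(\sqrt\tau\,\zeta+(s-\tfrac12)\tau\big),\qquad q_\tau^\pm=\ell\big(\sqrt\tau\,\zeta\pm\tfrac\tau2\big).
$$

Then $q_\tau=\mathbb E[s\mid\sqrt\tau s+\zeta]$ and $q_\tau^-\le q_\tau\le q_\tau^+$. Write $\Phi_0=\Phi-K/m$. The following estimates are proved in Appendix A.1.

**Lemma 5.4.**

*(i) For $c\ge0$, $\ \mathbb E(q_\tau^+)^c\le\gamma^ce^{c(c+1)\tau/2}$ and $\mathbb Eq_\tau^{c+1}=\gamma\,\mathbb E(q_\tau^+)^c$.*

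*(ii) $-\mathbb E\,\psi(\sqrt\tau\,\zeta-\tau/2)\le\frac12\gamma^2\tau e^\tau$.*

*(iii) Let $g$ satisfy the norm bounds, and let $q_1,\dots,q_d$ be independent with laws $q_{\tau_j}$, where $\tau_j\le\theta$. Then $\xi=\sum_jg_j^2q_j^2/(\gamma\Delta_2)^2$ satisfies*

$$
\mathbb E\xi\le e^\theta,\qquad \mathbb E(\xi-\Phi_0)_+\le\frac{K\delta}{km}.
$$

*The same bounds hold with the laws $q^-_{\tau_j}$.*

**Revealing all masks but one.** Let $q_{tj}$ be the $P$-probability that $S_{tj}=1$, given $Y$ and all other entries of $S$. Changing $S_{tj}$ with $Y$ fixed does not change $G$. Comparing the two exponents in (3) therefore gives

$$
q_{tj}=\ell\Big(G_{tj}(M^\top Z)_{tj}+(S_{tj}-\tfrac12)\tau_{tj}\Big),\qquad Z=Y-\mu. \tag{5}
$$

Under $P$, condition on the first $t-1$ rows of $S$ and $Z$, which determine $g^{(t)}$. The variable $(M^\top Z)_{tj}$ involves only column $j$ of $Z$, in rows $t$ and later, and has variance $X_{tt}$. So $q_{t1},\dots,q_{td}$ are conditionally independent with laws $q_{\tau_{tj}}$.

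Let $\xi_t=\sum_jG_{tj}^2q_{tj}^2/(\gamma\Delta_2)^2$ and $\Xi=\max_t\xi_t$. Lemma 5.4(iii) yields

$$
\mathbb E_P(\Xi-\Phi_0)_+\le\sum_tP(g^{(t)}\ne0)\,\frac{K\delta}{km}\le\frac{K\delta}{m}. \tag{6}
$$

By the inequalities of Jensen and Markov, the event $\mathcal E=\{\mathbb E_P[\Xi\mid Y]\le\Phi\}$ has $P(\mathcal E)\ge1-\delta$.

Let $\bar\mu=\mathbb E_P[\mu\mid Y]$. Since $G$ is a function of $Y$, the tower property gives $\bar\mu=\mathbb E_P[M(G\odot q)\mid Y]$. By (1),

$$
\|M(G\odot q)\|^2\le\gamma^2\Delta_2^2\sum_{t\in\pi}v_t\xi_t\le2\rho\,\Xi.
$$

Jensen's inequality now shows that

$$
\|\bar\mu\|^2\le2\Phi\rho\quad\text{on }\mathcal E. \tag{7}
$$

**Passing to continuous time.** Identify a $T\times d$ matrix with a step function in $L^2([0,T];\mathbb R^d)$, and let $Y$ be the matrix of unit increments of a path $y$. Under $Q$, the path is a Brownian motion. Under $P$, it is $y=w+\int\mu$, where $w$ is a Brownian motion independent of $S$. The likelihood ratio is still (3), and the posterior of $S$ still depends only on $Y$. We use two standard facts.

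- **(F1)** If $R\ll Q$, there is an adapted process $u$ such that $y-\int u$ is a Brownian motion under $R$ and $\mathrm{KL}(R\|Q)=\frac12\mathbb E_R\|u\|^2$. This is Föllmer's theorem (Lehec, 2013, Theorem 2).
- **(F2)** Suppose $y=b+\int f$, where $b$ is a Brownian motion in a filtration to which $f$ is adapted, and $\mathbb E\|f\|^2<\infty$. Then $\mathrm{KL}(\mathrm{Law}(y)\|Q)\le\frac12\mathbb E\|\mathbb E[f\mid y]\|^2$.

To obtain (F2), let $\hat f_r=\mathbb E[f_r\mid y_{[0,r]}]$. By the innovations theorem (Liptser and Shiryaev, 2001, Chapter 7), $y-\int\hat f$ is a Brownian motion in the filtration of $y$. Proposition 1 of Lehec (2013) bounds the relative entropy by $\frac12\mathbb E\|\hat f\|^2$. Conditioning on the whole path can only increase this second moment.

**The forward direction.** Fix $\alpha>1$. Let $N=\mathbb E_Q[L^\alpha\mathbf 1_{\mathcal E}]$ and $dR=N^{-1}L^\alpha\mathbf 1_{\mathcal E}\,dQ$. Direct substitution gives

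$$
\log N=(\alpha-1)\,\mathrm{KL}(R\|Q)-\alpha\,\mathrm{KL}(R\|P). \tag{8}
$$

All terms are finite, because $|\log L|$ grows at most linearly in $\|Y\|$.

Extend $R$ to $(S,y)$ by using the $P$-posterior of $S$ given $y$. This preserves both $\bar\mu$ and $\mathrm{KL}(R\|P)$. For each of the finitely many values of $S$, apply (F1) to the conditional law of $w=y-\int\mu$. Together with the chain rule for relative entropy, this gives

$$
y=b+\int(\mu+u),\qquad \tfrac12\mathbb E_R\|u\|^2\le\mathrm{KL}(R\|P), \tag{9}
$$

where $b$ is an $R$-Brownian motion in the filtration generated by $S$ and the past of $y$.

Let a bar denote $\mathbb E_R[\,\cdot\mid y]$. Applying (F2) and (9) to (8),

$$
\log N\le\mathbb E_R\Big[\tfrac{\alpha-1}2\|\bar\mu+\bar u\|^2-\tfrac\alpha2\|u\|^2\Big]. \tag{10}
$$

This derivation applies to any event $\mathcal E$ of transcripts with positive probability. Define

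$$
F(x,h)=\tfrac{\alpha-1}2\|x+h\|^2-\tfrac\alpha2\|h\|^2
=\tfrac{\alpha(\alpha-1)}2\|x\|^2-\tfrac12\|h-(\alpha-1)x\|^2. \tag{11}
$$

Since $\mathbb E_R\|u\|^2\ge\mathbb E_R\|\bar u\|^2$, the right side of (10) is at most $\mathbb E_RF(\bar\mu,\bar u)$. Thus

$$
\log N\le\tfrac{\alpha(\alpha-1)}2\,\mathbb E_R\|\bar\mu\|^2. \tag{12}
$$

The measure $R$ is supported on $\mathcal E$, so (7) gives

$$
\mathbb E_Q[L^\alpha\mathbf 1_{\mathcal E}]\le e^{\alpha(\alpha-1)\Phi\rho}. \tag{13}
$$

**The reverse direction.** Now take $dR\propto L^{1-\alpha}dQ$, and write $y=b+\int u$ using (F1). Then

$$
(\alpha-1)D_\alpha(Q\|P)=\mathbb E_R\big[-(\alpha-1)\log L-\tfrac12\|u\|^2\big]. \tag{14}
$$

Let $W$ be the matrix of unit increments of $b$, and put

$$
z_{tj}=G_{tj}(M^\top W)_{tj}-\tau_{tj}/2,\qquad p_{tj}=\ell(z_{tj}),\qquad \mu'=M(G\odot p).
$$

Given the path up to time $t-1$, the variables $p_{t1},\dots,p_{td}$ are independent with laws $q^-_{\tau_{tj}}$.

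For each path, change the law of $S$ in (3) to $\bigotimes_{t,j}\mathsf{Bern}(p_{tj})$ and apply Jensen's inequality. With $\mathrm{kl}$ denoting binary relative entropy,

$$
\begin{aligned}
\log L&\ge\langle\mu',Y\rangle-\tfrac12\|\mu'\|^2-\sum_{t,j}\Big[\tfrac{\tau_{tj}}2p_{tj}(1-p_{tj})+\mathrm{kl}(p_{tj}\|\gamma)\Big]\\
&=\langle\mu',u\rangle-\tfrac12\|\mu'\|^2+\sum_{t,j}\Big[\psi(z_{tj})+\tfrac{\tau_{tj}}2p_{tj}^2\Big].
\end{aligned}
$$

The equality uses $\langle\mu',W\rangle=\sum p_{tj}(z_{tj}+\tau_{tj}/2)$ and $z\ell(z)-\mathrm{kl}(\ell(z)\|\gamma)=\psi(z)$. Substituting into (14) and completing the square in $u$,

$$
D_\alpha(Q\|P)\le\mathbb E_R\Big[\tfrac\alpha2\|\mu'\|^2-\sum_{t,j}\Big(\psi(z_{tj})+\tfrac{\tau_{tj}}2p_{tj}^2\Big)\Big].
$$

Let $\xi'_t=\sum_jG_{tj}^2p_{tj}^2/(\gamma\Delta_2)^2$. By (1) and Lemma 5.4(ii),

$$
D_\alpha(Q\|P)\le\frac{\gamma^2\Delta_2^2}2\,\mathbb E_R\sum_{t\in\pi}\Big[(\alpha v_t-X_{tt})\,\xi'_t+X_{tt}\,e^\theta\Big]. \tag{15}
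$$

The weights $\alpha v_t-X_{tt}$ and $X_{tt}$ are nonnegative and sum to at most $\alpha\Delta_\Pi(C)^2$. Moreover, $e^\theta\le\Phi_0$, and the argument for (6) applies to $\max_t\xi'_t$. Hence

$$
D_\alpha(Q\|P)\le\alpha\rho\,\mathbb E_R\max\{e^\theta,\max_t\xi'_t\}\le\alpha\rho\,(\Phi_0+K\delta/m)\le\alpha\Phi\rho. \tag{16}
$$

**Conversion.** For every $x\ge0$,

$$
(x-e^\varepsilon)_+\le\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\,e^{-(\alpha-1)\varepsilon}x^\alpha.
$$

Apply this to $L$ on $\mathcal E$, use (13), and optimize over $\alpha$. This gives $\mathbb E_Q(L-e^\varepsilon)_+\le P(\mathcal E^c)+\delta_{\Phi\rho}(\varepsilon)$. Similarly, (16) gives $\mathbb E_P(L^{-1}-e^\varepsilon)_+\le\delta_{\Phi\rho}(\varepsilon)$. These are the two required inequalities. $\square$

## 6 Conclusion

Amplification by sparsification holds for multi-participation matrix mechanisms with arbitrary factorizations, so restarts are unnecessary. For $(\varepsilon,\delta)$-DP, the overhead in noise is governed by one coordinate of one participation. For Rényi DP, correlations between participations also limit the usable orders. Our bounds do not determine the exact worst-case dependence on $\theta$, and we have not evaluated the accountants in training experiments.

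## References

- C. Canonne, G. Kamath, T. Steinke (2020). The discrete Gaussian for differential privacy. *NeurIPS*.
- W.-N. Chen, D. Song, A. Özgür, P. Kairouz (2023). Privacy amplification via compression. arXiv:2304.01541.
- W.-N. Chen, B. Isik, P. Kairouz, A. No, S. Oh, Z. Xu (2024). Improved communication-privacy trade-offs in $L_2$ mean estimation under streaming differential privacy. *ICML*; arXiv:2405.02341.
- C. Choquette-Choo, H. B. McMahan, K. Rush, A. Thakurta (2023a). Multi-epoch matrix factorization mechanisms for private machine learning. *ICML*; arXiv:2211.06530.
- C. Choquette-Choo et al. (2023b). (Amplified) banded matrix factorization: A unified approach to private training. *NeurIPS*.
- C. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta (2024). Privacy amplification for matrix mechanisms. *ICLR*; arXiv:2310.15526.
- C. Choquette-Choo, A. Ganesh, S. Haque, T. Steinke, A. Thakurta (2025). Near exact privacy amplification for matrix mechanisms. *ICLR*; arXiv:2410.06266.
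- S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta (2022). Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*.
- A. Dong, A. Ganesh (2026). Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338.
- P. Kairouz et al. (2021). Practical and private (deep) learning without sampling or shuffling. *ICML*.
- J. Lehec (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*; arXiv:1006.3028.
- R. Liptser, A. Shiryaev (2001). *Statistics of Random Processes I*, 2nd ed. Springer.
- Y. Liu, W.-N. Chen, A. Özgür, C. T. Li (2024). Universal exact compression of differentially private mechanisms. arXiv:2405.20782.
- I. Mironov (2017). Rényi differential privacy. *CSF*.
- J. Schuchardt, N. Kalinin (2026). Sampling-free privacy accounting for matrix mechanisms under random allocation. arXiv:2601.21636.
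- S. Vempala, A. Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*.
- H. Xiao, J. Wan, S. Devadas (2023). Geometry of sensitivity: Twice sampling and hybrid clipping in differential privacy with optimal Gaussian noise and application to deep learning. *CCS*; arXiv:2309.02672.

## Appendix A: Proofs

### A.1 Proof of Lemma 5.4

(i) Since $1-\gamma+\gamma e^z\ge e^{\gamma z}$, we have $\ell(z)\le\gamma e^{(1-\gamma)z}$. The Gaussian moment generating function gives the first claim. Since $q_\tau$ is the posterior mean of $s$,

$$
\mathbb Eq_\tau^{c+1}=\mathbb E[s\,q_\tau^c]=\gamma\,\mathbb E(q_\tau^+)^c.
$$

(ii) We have $\psi''-\psi'=-\ell^2$. Gaussian integration by parts and (i) give

$$
-\frac{d}{d\tau}\mathbb E\,\psi(\sqrt\tau\,\zeta-\tau/2)=\tfrac12\mathbb E(q_\tau^-)^2\le\tfrac12\mathbb Eq_\tau^2\le\tfrac12\gamma^2e^\tau.
$$

Integrate from $0$, using $\psi(0)=0$.

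(iii) Write $\xi=\sum_j\omega_jU_j$, where $\omega_j=g_j^2/\Delta_2^2$ and $U_j=q_j^2/\gamma^2$. Then $\sum\omega_j\le1$ and $\omega_j\le1/m$. By (i),

$$
1\le\mathbb EU_j\le e^\theta,\qquad \operatorname{Var}U_j\le e^{6\theta}-1,\qquad \mathbb EU_j^{1+\lambda}\le e^{(1+\lambda)(1+2\lambda)\theta}\quad(\lambda\ge0).
$$

In particular, $\mathbb E\xi\le e^\theta$. Taking $\lambda=\sqrt{\Lambda/(2\theta)}$ gives

$$
\mathbb E(U_j-K)_+\le K^{-\lambda}\,\mathbb EU_j^{1+\lambda}\le e^{\theta-\Lambda}.
$$

The truncated sum $\tilde\xi=\sum_j\omega_j\min(U_j,K)$ has mean at most $e^\theta$ and variance at most $(e^{6\theta}-1)/m$. Its terms are independent and lie in $[0,K/m]$. Bernstein's inequality gives $\Pr(\tilde\xi>\Phi_0)\le e^{-\Lambda}$. Since $\tilde\xi\le K$,

$$
\mathbb E(\xi-\Phi_0)_+\le Ke^{-\Lambda}+e^{\theta-\Lambda}\le2Ke^{-\Lambda}=\frac{K\delta}{km}.
$$

The last claim follows from $q_\tau^-\le q_\tau$. $\square$

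### A.2 Proof of Theorem 5.2

For a scheduled adversary, $v_t$ is known at time $t-1$ whenever $g^{(t)}\ne0$. We may therefore replace $\xi'_t$ in (15) by its conditional mean, which is at most $e^\theta$. This gives $D_\alpha(Q\|P)\le\alpha\rho\,e^\theta$.

For the forward direction, use (9) and (10) with $\mathcal E$ the whole space. For $x\in\mathbb R^{\pi\times d}$, let $Jx$ be the step function associated with $MI_\pi\operatorname{diag}(v^\pi)^{-1/2}x$. The operator $J$ is determined by $y$, and is a contraction by (1). Put

$$
a_{tj}=\sqrt{v_t}\,G_{tj},\qquad x_{tj}=a_{tj}q_{tj},\qquad h=J^*u.
$$

Then $\bar\mu=J\bar x$, $\ \bar h=J^*\bar u$ and $a_{tj}^2\le\nu$. Expanding (10) and using that $J$ and $J^*$ are contractions,

$$
\begin{aligned}
(\alpha-1)D_\alpha(P\|Q)
&\le\mathbb E_R\Big[\tfrac{\alpha-1}2\|J\bar x\|^2+(\alpha-1)\langle\bar x,\bar h\rangle-\tfrac12\|\bar u\|^2-\tfrac\alpha2\|u-\bar u\|^2\Big]\\
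&\le\mathbb E_R\Big[\tfrac{\alpha-1}2\|\bar x\|^2+(\alpha-1)\langle\bar x,\bar h\rangle-\tfrac12\|\bar h\|^2-\tfrac\alpha2\|h-\bar h\|^2\Big]\\
&=\mathbb E_R\Big[\tfrac{\alpha-1}2\|\bar x+\bar h\|^2-\tfrac\alpha2\|h\|^2\Big]
\le\mathbb E_R\sum_{t\in\pi,\,j}F(x_{tj},h_{tj}).
\end{aligned}
$$

The last step is Jensen's inequality.

Let $W$ be the matrix of unit increments of $b$ in (9), and let $z^+_{tj}=G_{tj}(M^\top W)_{tj}+\tau_{tj}/2$. Formula (5) is an identity in $(S,Y)$, so it also holds under $R$. Together with (9), it gives

$$
q_{tj}\le\ell\big(z^+_{tj}+a_{tj}h_{tj}\big).
$$

Fix $(t,j)$ and drop the indices. Write $q^+=\ell(z^+)$ and $\beta=2\alpha\nu$. If $|h|>2\alpha|a|q$, then $F(aq,h)\le0$ by (11). Otherwise $ah\le\beta q$. The function $\log\ell$ is increasing and $1$-Lipschitz, so $q\le q^+e^{\beta q}\le q^+e^\beta$. Convexity of the exponential then gives

$$
q^2\le(q^+)^2\big(1+(e^{2\beta}-1)q\big)\le(q^+)^2+(e^{3\beta}-1)(q^+)^3.
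$$

In both cases,

$$
F(aq,h)\le\tfrac{\alpha(\alpha-1)}2\,a^2\Big[(q^+)^2+(e^{3\beta}-1)(q^+)^3\Big].
$$

Given $S$ and the path up to time $t-1$, the number $a$ is known and $q^+$ has law $q^+_{\tau_{tj}}$. Apply Lemma 5.4(i) with $c=2$ and $c=3$. Summing, with $\gamma^2\sum a_{tj}^2\le2\rho$, proves the theorem. $\square$

### A.3 Proof of Proposition 5.3

(a) Choose $\pi$ attaining $\Delta_\Pi(C)$. Factor an optimizer of (2) as $G_0G_0^\top$, where $G_0$ has $k$ columns and unit rows. Let $G$ consist of $m$ copies of $\Delta_\infty G_0$ side by side, padded with zeros. This input satisfies both norm bounds, and $\mu_0=\mathbb E\mu=\gamma MG$ has $\|\mu_0\|^2=2\rho$.

For $f=\exp((\alpha-1)\langle\mu_0,Y\rangle)$, the inequalities of Jensen and Hölder give

$$
(\alpha^2-1)\rho\le\log\mathbb E_Pf\le\tfrac{\alpha-1}{\alpha}D_\alpha(P\|Q)+\alpha(\alpha-1)\rho.
$$

Hence $D_\alpha(P\|Q)\ge\alpha\rho$.

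(b) Theorem 4.1 gives $\varepsilon(\alpha)=km\,\phi_\alpha(\theta)$, while $\rho=\gamma^2km\theta/2$. The claim follows from $\phi_\alpha(\theta)=\frac{\alpha\gamma^2}2(e^\theta-1)+O(\gamma^3)$.

(c) Use the same input in every round of $\pi$, with $m$ coordinates equal to $\Delta_\infty$. Then $\|MG\|^2=km\nu=2\rho/\gamma^2$. Keeping only the event in (3) that all $km$ relevant mask entries equal one,

$$
D_\alpha(P\|Q)\ge\frac{\alpha km\nu}2-\frac{\alpha km}{\alpha-1}\log\frac1\gamma\ge\frac{\alpha km\nu}4=\frac{\alpha\rho}{2\gamma^2}.\qquad\square
$$

### A.4 Proof of Proposition 4.2

Take $\Delta_\infty=1$, an integer $m=\Delta_2^2$, $d=m+1$ and $\sigma^2=1/x$. In the normal form, $M=\sqrt x\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Expanding (3) in $\gamma$ gives $L=1+\gamma L_1+O(\gamma^2)$, where

$$
L_1=\sum_{t,j}\Big(e^{G_{tj}(M^\top Y)_{tj}-\tau_{tj}/2}-1\Big).
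$$

For fixed $m$ and $x$, the coefficients of the polynomial $L$, and $L^{\pm1}$ itself, are bounded by $e^{c(1+\|Y\|)}$, with $c$ independent of $\gamma$ and of the adversary. Since $\mathbb E_QL=1$, Taylor's theorem shows that both Rényi divergences equal

$$
\tfrac{\alpha\gamma^2}2V+O(\gamma^3),\qquad V=\mathbb E_QL_1^2,
$$

uniformly over deterministic adversaries.

Let $H_j=\exp(\sqrt x\,G_{1j}Y_{1j}-xG_{1j}^2/2)$. Conditioning on the first row of $Y$ gives

$$
V=\mathbb E_Q\sum_j\Big[(e^{2xG_{1j}^2}-1)+(e^{xG_{2j}^2}-1)+2H_j(e^{xG_{1j}G_{2j}}-1)\Big].
$$

For a fixed input, use $\mathbb E_QH_j=1$, the inequality $e^{cz}-1\le|z|(e^c-1)$ for $c\ge0$ and $|z|\le1$, and Cauchy–Schwarz. They give

$$
V\le V_0=m\big[(e^{2x}-1)+3(e^x-1)\big].
$$

Now let $\lambda=m/(m+1)$ and $g^{(1)}=\sqrt\lambda\,\mathbf 1$. Let $g^{(2)}$ equal one in every coordinate, except for a zero where $Y_{1j}$ is smallest. For this adaptive input,

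$$
V=(m+1)(e^{2x\lambda}-1)+m(e^x-1)+2\big(m+1-\mathbb E_Q\min_jH_j\big)(e^{x\sqrt\lambda}-1).
$$

As $m\to\infty$, we have $\mathbb E_Q\min_jH_j\to0$, and so

$$
V-V_0\ \longrightarrow\ (e^{2x}-1)-2xe^{2x}+2(e^x-1)-xe^x=x+O(x^2).
$$

Choosing $x$ small, then $m$ large, and then $\gamma$ small gives a strict gap. $\square$
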